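\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Early Termination with Sharp Optimality Gaps\\Against Every Stopping Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A vector search must decide when to stop without knowing whether its answer is already exact.
Zhang et al.\ calibrate this decision to a failure probability $\eps$ and certify that it is nearly the cheapest among rules monotone in the running minimum of a learned score.
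They leave open how much an unrestricted rule could save.
We settle the worst case when the score is the conditional probability of failure.
Suppose a rule may spend $\alpha$ times the cost and $\beta$ times the risk of a competitor that reads the entire search history.
The running minimum can force $\alpha\beta^2=\Omega(1/\eps)$, so a perfect certificate within that class can hide a polynomial gap.
Staircase thresholds on the current score do far better: their trade-off is $(\alpha-1)(\beta-1)=(1+o(1))\ln\ln(1/\eps)$, with a sharp constant.
Randomized thresholds on a running sum of reciprocal scores attain $\beta=\alpha\ln(\alpha/(\alpha-1))$ at every horizon and risk level.
They can also match the competitor at every latency quantile at once, with risk at most $\eps\ln(e/\eps)$.
Both bounds are optimal.
No procedure beats them from any fixed number of logged searches, even if it reads every observation.
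The result gives a finite-sample lower bound on the cost of all stopping rules, with no simulator and no model of how the search evolves.
It extends to an arbitrary score through an explicit prediction-error term.
\end{abstract}

\section{Introduction}
A graph index finds nearest neighbors by visiting items one after another and keeping the best answer seen so far.
Once that answer is exact it stays exact, also under the category constraints studied by Zhang, Li, Zheng and Sun~\cite{zhang2026cast}.
The search cannot see this moment.
Learned methods therefore predict its progress and turn the predictions into a stopping decision~\cite{li2020laet,chatzakis2025darth}.
The goal is the least expected cost at a given \emph{risk}, the probability of returning an inexact answer.

An engineer holding such a rule wants to know whether a much better one exists.
The method CaST~\cite{zhang2026cast} answers this within a class.
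It declares an \emph{interface}, the running minimum of a predicted failure probability, and bounds the cost of every rule that is monotone in it.
On its main workloads CaST is within a factor $1.132$ of this bound.
For other rules its only bound is a clairvoyant one, which is $2.8$ to $3.3$ times lower than the class optimum.
It was not known whether any simple interface is close to the best of all rules.

Three obstacles stand in the way.
First, an unrestricted rule has foresight that the score lacks.
Two queries may be equally likely to be wrong now, while their histories show that one is about to finish and the other is hopeless.
Second, histories almost never repeat in a log, so this foresight cannot be estimated.
Third, a guarantee on the mean says little about tail latency, where CaST is slower than some of its baselines~\cite{zhang2026cast}.

Earlier work removes these obstacles only in part.
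Wu and Rus~\cite{wu2026} show that some assumption is necessary: if histories never repeat, no distribution-free certificate improves on clairvoyance.
Their sufficient summaries preserve both the error probability and the law of the next summary.
Ma and Tzamos~\cite{ma2023} need only the conditional loss, and they approximate a weighted sum of mean cost and loss within $e/(e-1)$.
They do not treat the cost-risk trade-off, latency quantiles, certificates, or what monotone thresholds and running minima lose.

Our approach splits each query at the moment the competitor stops.
Before that moment we can lose only risk, and after it only time.
We charge the first loss to the time the competitor spends and the second to the risk it takes.
The interface determines the exchange rate between the two charges, and Table~\ref{tab:laws} gives it for three interfaces.
The results are theoretical.
Our hard workloads are constructed distributions of trajectories, and we do not claim that they occur on the datasets of~\cite{zhang2026cast}.

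\begin{table}[t]
\centering
\caption{Worst-case factors $\alpha$ in cost and $\beta$ in risk against all stopping rules, for an exact score and $\eps\to0$. Each row is tight in the range of its theorem.}
\label{tab:laws}
\footnotesize
\setlength{\tabcolsep}{3pt}
\begin{tabular}{@{}lll@{}}
\toprule
Rule & Trade-off & At $\alpha=\beta$\\
\midrule
Running minimum & $\alpha\beta^2=\Theta(1/\eps)$ & $\Theta(\eps^{-1/3})$\\
Current-score staircase & $(\alpha{-}1)(\beta{-}1)\sim\ln\ln\frac1\eps$ & $\sim\sqrt{\ln\ln\frac1\eps}$\\
Harmonic sum & $\beta=\alpha\ln\frac{\alpha}{\alpha-1}$ & $e/(e-1)$\\
Best learnable from logs & $\beta=\alpha\ln\frac{\alpha}{\alpha-1}$ & $e/(e-1)$\\
\bottomrule
\end{tabular}
\end{table}

We make three contributions.
\begin{itemize}
\item We show that one monotone number per query suffices to compete with every stopping rule, over the whole latency distribution (Theorem~\ref{thm:main}). This gives a finite-sample certificate against all rules (Corollary~\ref{cor:cert}).
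\item We prove that the resulting trade-off is the exact limit of both learning and certification from logs (Theorem~\ref{thm:limit}).
\item We determine the price of the two design choices of CaST. The running minimum loses a polynomial factor (Theorem~\ref{thm:min}). The staircase shape alone loses an unbounded but doubly logarithmic one (Theorem~\ref{thm:stair}).
\end{itemize}

\section{Related Work}
\paragraph{Early termination and risk control}
LAET~\cite{li2020laet} predicts the remaining work of a search, and DARTH~\cite{chatzakis2025darth} thresholds a predicted recall.
Learn-then-Test~\cite{angelopoulos2021ltt} controls the risk of a tuned rule, and CaST~\cite{zhang2026cast} adds a lower bound for its class.
We reuse the argument behind that bound, which applies concentration only to a population minimizer.
For reasoning models, Wang et al.~\cite{wang2026} relate prediction error to the value of a single stopping decision.

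\paragraph{Certificates beyond a declared class}
Wu and Rus~\cite{wu2026} characterize the best distribution-free lower bound on the cost of full-history rules.
They also bound the loss from a summary by the sum of its errors in the failure probabilities and in the transitions.
We determine what the failure probabilities alone are worth.
The random table in the proof of Theorem~\ref{thm:limit} is a device of~\cite{barber2020,muller2025}, also used in~\cite{wu2026}.

\paragraph{Ski rental and paging}
The closest work is that of Ma and Tzamos~\cite{ma2023}, who extend randomized ski rental~\cite{karlin1994} to a purchase price that is a supermartingale.
The sum of reciprocal prices is their statistic, and stopping at a rate inverse to the price is their idea.
Our Lemma~\ref{lem:charge} extends their $e/(e-1)$ bound to unequal factors, arbitrary weights and inexact scores.
Related curves describe ski rental with predictions~\cite{wei2020}.
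Our choice of weights for latency quantiles adapts the primal-dual algorithm for weighted paging~\cite{bansal2012}, with running queries in the role of cached pages.
To our knowledge, the laws in Section~\ref{sec:price} have no counterpart in this literature.

\paragraph{Optimal stopping}
Martingale duality~\cite{rogers2002,haugh2004} and nested simulation~\cite{goldberg2018} bound the value of all stopping rules.
They draw fresh continuations of a given history, which a log of searches does not provide.

\section{Problem Formulation}

\subsection{Checkpoints, rules and cost}
A search passes checkpoints $j=0,\dots,J-1$ with fixed costs $0\le c_0\le\dots\le c_{J-1}$, and we put $d_j=c_{j+1}-c_j$.
We thus charge the grid of visit counts of~\cite{zhang2026cast}, rather than the realized counts.
Let $Y_j=1$ if the answer at checkpoint $j$ is inexact and $Y_j=0$ otherwise.
By~\cite[Lemma~1]{zhang2026cast},
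\begin{equation}\label{eq:mono}
Y_0\ge Y_1\ge\dots\ge Y_{J-1},
\end{equation}
and we use no other property of the search.
The observations up to checkpoint $j$ take finitely many values and generate a $\sigma$-field $\mathcal F_j$.
A \emph{workload} is a joint law of the observations and the $Y_j$, and a \emph{log} is one draw from it.

A \emph{rule} $\tau\in\{0,\dots,J-1\}$ is any stopping time of $(\mathcal F_j)$, possibly using an independent random seed.
Different rules use independent seeds.
Its risk, latency profile and cost are
\begin{gather*}
R(\tau)=\E Y_\tau,\qquad G_j(\tau)=\Prob(\tau>j),\\
C(\tau)=\E c_\tau=c_0+\textstyle\sum_j d_jG_j(\tau).
\end{gather*}
All sums over checkpoints run over $j<J-1$.
We write $\OPT(\eps)$ for the least cost of any rule with risk at most $\eps$, and $\infty$ if there is none.

Our hard workloads have $c_0=0$, and some have equal consecutive costs.
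There are finitely many deterministic rules, so their strict inequalities survive a small perturbation to positive, increasing costs.

\subsection{Scores and their defects}
A \emph{score} $s_j\in[0,1]$ is an $\mathcal F_j$-measurable prediction of $Y_j$.
It is \emph{exact} if $s_j=\Prob(Y_j=1\mid\mathcal F_j)$ for all $j$.
A \emph{score rule} reads only the scores so far and its seed.
A learned score is not exact, and the next definition measures the part of its error that matters against a given competitor.

\begin{definition}[Defect and adjusted risk]
For a rule $\tau$, let $p_j=\Prob(Y_j=1\mid s_0,\dots,s_j,\one\{\tau\le j\})$, and put
\begin{align*}
\Delta(\tau)&=\textstyle\sum_j\E\big(\sqrt{s_j}-\sqrt{p_j}\big)^2,\\
R^+(\tau)&=\big(\sqrt{R(\tau)}+\sqrt{2\Delta(\tau)}\big)^2 .
\end{align*}
\end{definition}

For an exact score the tower property gives $p_j=s_j$, so $R^+(\tau)=R(\tau)$ for every rule.
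In general $(\sqrt s-\sqrt p)^2\le\mathrm{kl}(p,s)$.
Hence $\Delta(\tau)$ is at most the total log loss saved by refitting the score on its own past and one more bit, namely whether $\tau$ has stopped.

The following lemma is the only link between scores and failures in our upper bounds.
For a competitor $\tau$ and a score rule $T$, let
\[
\rho=\big(\sqrt{R(\tau)}+\sqrt{\Delta(\tau)}\big)^2,\qquad D(T)=\E\big[s_T\one\{T<\tau\}\big].
\]

\begin{lemma}\label{lem:score}
Let $\tau$ be any rule.
\begin{enumerate}
\item[(a)] If each $\nu_j\ge0$ is a function of $s_0,\dots,s_j$ and $\sum_j\nu_j\le1$, then $\E\sum_{j\ge\tau}\nu_js_j\le\rho$.
\item[(b)] Every score rule has $R(T)\le R(\tau)+(\sqrt{D(T)}+\sqrt{\Delta(\tau)})^2$.
\item[(c)] If $\beta\ge1$ and $D(T)\le(\beta-1)\rho$, then $R(T)\le\beta R^+(\tau)$.
\end{enumerate}
\end{lemma}

\noindent\emph{Proof.}
Write $R=R(\tau)$ and $\Delta=\Delta(\tau)$.
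Take $\mu_j=\nu_j\one\{\tau\le j\}$ for all $j$, or $\mu_j=\nu_j\one\{\tau>j\}$ for all $j$.
Then $\E\mu_jp_j=\E\mu_jY_j$ and $\mu_j\le1$, so Minkowski's inequality gives
\[
\Big|\big(\E\textstyle\sum_j\mu_js_j\big)^{1/2}-\big(\E\sum_j\mu_jY_j\big)^{1/2}\Big|\le\sqrt\Delta .
\]
For (a), use the first choice and $\sum_{j\ge\tau}\nu_jY_j\le Y_\tau$, which follows from~\eqref{eq:mono}.
For (b), use the second with $\nu_j=\Prob(T=j\mid\text{scores})$, and note that $Y_T\le Y_\tau+Y_T\one\{T<\tau\}$.
For (c), part (b) and the triangle inequality in the plane give
$\sqrt{R(T)}\le\sqrt{\beta R}+(1+\sqrt{\beta-1})\sqrt\Delta$, and $1+\sqrt{\beta-1}\le\sqrt{2\beta}$. \hfill$\square$

\section{An Interface That Competes with Every Rule}

\subsection{Harmonic rules}
Fix weights $w_j\ge0$ and define the \emph{harmonic sum}
\[
h_j=\sum_{i\le j}\frac{w_i}{s_i},\qquad h_{-1}=0,
\]
where $w/0=\infty$ for every $w\ge0$.
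For $x\in[0,\infty]$, let $T_x$ be the first $j<J-1$ with $h_j\ge x$, or $J-1$ if there is none.
A \emph{harmonic rule} draws $x$ independently of the query and stops at $T_x$.
The sum never decreases, so $1/(1+h_j)$ equals its own running minimum and can be handed to CaST as its score.

For $\alpha>1$, put
\[
\beta(\alpha)=\alpha\ln\frac{\alpha}{\alpha-1},\qquad f(x)=\min\{1,(\alpha-1)(e^x-1)\}.
\]
Let $T^w$ be the harmonic rule whose threshold has distribution function $f$.
The next lemma makes the two charges described in the introduction.

\begin{lemma}[Charging]\label{lem:charge}
For all weights and every rule $\tau$,
\[
D(T^w)+\sum_jw_jG_j(T^w)\le\alpha\sum_jw_jG_j(\tau)+(\beta(\alpha)-1)\rho .
\]
\end{lemma}

\noindent\emph{Proof.}
The function $f$ reaches one at $x_0=\ln(\alpha/(\alpha-1))$.
The sum $f'+1-f$ equals $\alpha$ below $x_0$ and zero above it.
Integrating gives $\int_0^\infty(1-f)=\beta(\alpha)-1$.
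Let $I_j=\int_{h_{j-1}}^{h_j}(1-f)$.
If $h_j<\infty$, then $w_j=s_j(h_j-h_{j-1})$, and therefore
\begin{gather}
w_j(1-f(h_j))\le s_jI_j,\label{eq:late}\\
s_j\big(f(h_j)-f(h_{j-1})\big)+w_j(1-f(h_j))\le\alpha w_j.\label{eq:early}
\end{gather}
Here~\eqref{eq:late} holds because $f$ is nondecreasing, and~\eqref{eq:early} follows from~\eqref{eq:late} and $f'+1-f\le\alpha$.
If $h_j=\infty$, then $s_j=0$ or $h_{j-1}=\infty$, and both left sides vanish.

Add~\eqref{eq:early} over $j<\tau$ and~\eqref{eq:late} over $j\ge\tau$, and take expectations.
Since $\Prob(T^w\le j\mid\text{scores})=f(h_j)$, the left side is that of the lemma.
Lemma~\ref{lem:score}(a) with $\nu_j=I_j/(\beta(\alpha)-1)$ bounds the right side. \hfill$\square$

\subsection{Matching mean cost and latency quantiles}
The lemma holds for all weights, so we may choose them to cancel its two sums.
For mean cost, the weights $d_j$ serve every workload and every risk level.
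For a latency budget at each checkpoint, one forward pass sets the weights without labels.

\begin{theorem}[Matching every rule]\label{thm:main}
Let $0<\eps<1$ and $\alpha>1$, and let $\tau$ be any rule with $R^+(\tau)\le\eps$.
\begin{enumerate}
\item[(a)] With weights $w_j=d_j$, some harmonic rule $T$ that mixes at most two thresholds has $C(T)\le\alpha C(\tau)$ and $R(T)\le\beta(\alpha)\eps$.
\item[(b)] Let $g_j\ge G_j(\tau)$ for all $j$. There are weights, determined by $\alpha$, the $g_j$ and the law of the scores, with $G_j(T^w)\le\alpha g_j$ for all $j$ and $R(T^w)\le\beta(\alpha)\eps$.
\item[(c)] In both parts, some harmonic rule attains the factor $1$ in place of $\alpha$, with risk at most $\eps\ln(e/\eps)$.
\end{enumerate}
\end{theorem}

\noindent\emph{Proof.}
For (b), choose the weights in order.
Given the earlier ones, $G_j(T^w)=1-\E f(h_{j-1}+w_j/s_j)$ is continuous in $w_j\ge0$ and vanishes at $w_j=x_0$.
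Let $w_j$ be the least value at which it is at most $\alpha g_j$.
Equality holds whenever $w_j>0$, so $\sum_jw_jG_j(T^w)\ge\alpha\sum_jw_jG_j(\tau)$.
Lemma~\ref{lem:charge} gives $D(T^w)\le(\beta(\alpha)-1)\rho$, and Lemma~\ref{lem:score}(c) bounds the risk.

For (a), take $w=\theta d$.
The sum $\sum_jd_jG_j(T^w)$ is continuous in $\theta\ge0$ and vanishes for large $\theta$.
Take the least $\theta$ at which it is at most $\alpha\sum_jd_jG_j(\tau)$.
Then $C(T^w)-c_0\le\alpha(C(\tau)-c_0)$.
Either $\theta=0$ or equality holds, so the risk is bounded as before.
The rule is harmonic for the weights $d$, with thresholds $x/\theta$, read as $\infty$ when $\theta=0$.
Its cost and risk lie in the polygon spanned by the finitely many points $(C(T_x),R(T_x))$.
Some point on an edge of this polygon is no worse in either coordinate, and it mixes at most two thresholds.

For (c), use the threshold $x=0$ with probability $\eps$, which stops at once.
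Otherwise use the rule above with $\alpha=1/(1-\eps)$.
Every $G_j$ is multiplied by $1-\eps=1/\alpha$, and the risk is at most $\eps+(1-\eps)\beta(\alpha)\eps=\eps+\eps\ln(1/\eps)$.
The polygon argument again leaves two thresholds in (a). \hfill$\square$

\smallskip
For example, twice the cost allows $1.39$ times the risk, and $10\%$ more cost allows $2.64$ times the risk.
Neither factor depends on $J$, on $\eps$ or on what the competitor observes.
The theorem assumes nothing about the score.
A rule that outperforms all harmonic rules by more than these factors must have $\Delta(\tau)>0$, so its own stopping decisions improve the predictor.

\subsection{Learning and certification from logs}
Let $\OPT_h(r)$ be the least cost of a harmonic rule with weights $d$ and risk at most $r$.
For an exact score, Theorem~\ref{thm:main} encloses the optimum over all rules:
\begin{equation}\label{eq:sandwich}
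\sup_{\alpha>1}\frac{\OPT_h(\beta(\alpha)\eps)}{\alpha}\ \le\ \OPT(\eps)\ \le\ \OPT_h(\eps).
\end{equation}
Both ends concern a family with one parameter, so logs can estimate them.

Fix the score and multipliers $\lambda_1,\dots,\lambda_K\ge0$, and draw $n\ge2$ independent logs.
Let $\widehat W_k(x)$ and $\widehat V_k(x)$ be the sample mean and the unbiased sample variance of $c_{T_x}+\lambda_kY_{T_x}$.
With $u=\ln(2K/\delta)$, put
\[
\ell_k=\min_x\Big[\widehat W_k(x)-\sqrt{2u\widehat V_k(x)/n}\Big]-\frac{7(c_{J-1}+\lambda_k)u}{3(n-1)}
\]
and $\widehat L(r)=\max_k(\ell_k-\lambda_kr)$.
The minimum needs only the logged values of $h_j$ and $x=\infty$.

\begin{corollary}[Optimality gap against all rules]\label{cor:cert}
Each of the following holds with probability at least $1-\delta$, simultaneously for all $\alpha>1$, all $\eps\in(0,1)$ and all rules $\tau$ with $R^+(\tau)\le\eps$.
\begin{enumerate}
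\item[(a)] $C(\tau)\ge\widehat L(\beta(\alpha)\eps)/\alpha$.
\item[(b)] Let $\zeta=\sqrt{\ln(2J/\delta)/(2n)}$. The empirically cheapest harmonic rule with empirical risk at most $\beta(\alpha)\eps+\zeta$ has risk at most $\beta(\alpha)\eps+2\zeta$ and cost at most $\alpha C(\tau)+2\zeta c_{J-1}$.
\end{enumerate}
\end{corollary}

\noindent\emph{Proof.}
For (a), fix a threshold $x_k$ that minimizes $C(T_x)+\lambda_kR(T_x)$.
The empirical Bernstein inequality~\cite[Theorem~4]{maurer2009} states that, with probability at least $1-\delta/K$, this mean is at least the expression defining $\ell_k$ evaluated at $x_k$.
On these $K$ events every harmonic rule has $C+\lambda_kR\ge\ell_k$ for all $k$.
Apply this to the rule of Theorem~\ref{thm:main}(a).

For (b), set $h_{J-1}=\infty$ and $h^\star=\max\{h_j:Y_j=1\}$, with $\max\emptyset=-\infty$.
Then $G_j(T_x)=\Prob(h_j<x)$ and $R(T_x)=\Prob(h^\star\ge x)$.
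An empirical distribution function is uniformly $\zeta$-accurate except with probability $2e^{-2n\zeta^2}$~\cite{massart1990}.
Applied to $h_0,\dots,h_{J-2}$ and $h^\star$, this makes the risks of all harmonic rules accurate to $\zeta$ and their costs accurate to $\zeta c_{J-1}$.
The rule of Theorem~\ref{thm:main}(a) is then empirically feasible, and the claim follows. \hfill$\square$

\smallskip
The enclosure also compares rules at the same risk.
If $\OPT_h(b\eps)\ge\OPT_h(\eps)/\sqrt b$ at $b=\beta(1.2)$, then~\eqref{eq:sandwich} gives $\OPT_h(\eps)\le1.76\,\OPT(\eps)$.
Suppose instead that $\OPT_h(b\eps)/\OPT_h(\eps)\to1$ for every fixed $b$ along a sequence of workloads and levels, as it does when cost grows like $\ln(1/\eps)$.
Letting $\alpha\downarrow1$ shows that $\OPT_h(\eps)/\OPT(\eps)\to1$.

\section{The Limit of Learning from Logs}
A learner that sees every feature might hope to recover the foresight that the score omits.
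The next theorem shows that in the worst case it gains nothing over the harmonic sum.
Its margin $\gamma$ does not shrink with the sample, whereas the errors in Corollary~\ref{cor:cert} do.

\begin{theorem}[Optimality of the trade-off]\label{thm:limit}
Let $0<\eps<1$ and $\beta>0$.
Suppose that $\alpha\ge1/(1-\eps)$ and $\beta<\beta(\alpha)$, or that $\alpha=1$ and $\beta<\ln(e/\eps)$.
There are checkpoints, costs and $\gamma>0$ for which the following hold among workloads with an exact score, for all $n$ and $\delta>0$.
\begin{enumerate}
\item[(a)] On some workload, every score rule $T$ satisfies
\begin{equation}\label{eq:limit}
C(T)+R(T)\ge\alpha\,\OPT(\eps)+\beta\eps+\gamma .
\end{equation}
\item[(b)] For every procedure that maps $n$ logs to an unrestricted rule $T$, there is a workload on which~\eqref{eq:limit} holds with probability at least $1-\delta$.
\item[(c)] Suppose that a statistic $L$ of $n$ logs satisfies $\Prob(L\le\OPT(\eps))\ge1-\delta$ on every workload. Then on some workload $\alpha L\le\OPT(\beta\eps)-\gamma$ with probability at least $1-2\delta$.
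\end{enumerate}
\end{theorem}

\noindent\emph{Proof.}
Let $q=1-1/\alpha$ if $\alpha>1$ and $q=\eps$ otherwise, so that $q\ge\eps$.
For $0<a<\eps$, put $d=1-q^{1/(J-1)}$, $c_j=jd$ and
\[
\Prob(Y_j=1)=v_j=(a/q)(1-d)^j .
\]
Let $Y_j$ be observed at checkpoint $j$.
The score $s_j=Y_j$ is then exact, whatever else is observed.
Call a query \emph{hopeless} if $Y_{J-1}=1$, which has probability $a$.

A rule that recognizes hopeless queries can stop them at once and run the others to completion.
It has risk $a$ and cost
\[
C^\star=d\textstyle\sum_j(v_j-a)=v_0-a-(J-1)da .
\]
As $J\to\infty$, we have $(J-1)d\to\ln(1/q)$.
Thus $v_0-\alpha C^\star$ tends to $a\beta(\alpha)$ if $\alpha>1$, because then $\alpha(v_0-a)=v_0$.
It tends to $a\ln(e/\eps)$ if $\alpha=1$.
Fix $a$ and $J$ such that $3\gamma=v_0-\alpha C^\star-\beta\eps$ is positive.

Let a score rule continue past checkpoint $j$ with probability $y_j$ when $s_0=\dots=s_j=1$.
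Its cost is at least $\sum_jdv_jy_j$, and its risk is $v_0-\sum_j(v_j-v_{j+1})y_j$.
Since $v_j-v_{j+1}=dv_j$,
\begin{equation}\label{eq:blind}
C(T)+R(T)\ge v_0 .
\end{equation}
Revealing at checkpoint $0$ whether the query is hopeless now proves (a).

For (b), reveal instead an identifier that is uniform on $\{1,\dots,N\}$.
A random table assigns to each identifier an independent copy of $(Y_j)$, and each table defines a workload.
A rule tailored to the table recognizes hopeless queries.
Since $a<\eps$, the law of large numbers gives $\OPT(\eps)\le C^\star+\gamma/\alpha$ with probability tending to one as $N\to\infty$.

Condition on the logs and on the randomness of the procedure.
The returned rule is now fixed, and the entries of at least $N-n$ identifiers remain independent with their original law.
On each such identifier the rule acts as a score rule.
By~\eqref{eq:blind} and Hoeffding's inequality, $C(T)+R(T)\ge v_0-\gamma$ with probability tending to one, uniformly over procedures.
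The two events imply~\eqref{eq:limit}.
For large $N$, averaging over tables gives a fixed table that satisfies (b).

For (c), consider the workload in which the identifier is independent of $(Y_j)$.
It is then only a seed, so~\eqref{eq:blind} covers every rule and $\OPT(\beta\eps)\ge\alpha C^\star+3\gamma$.
Its logs can be coupled with those of a random table to agree unless an identifier repeats, which has probability at most $n^2/N$.
Under the random table, $\alpha L\le\alpha C^\star+\gamma$ with probability at least $1-\delta-o(1)$.
A large $N$ gives the claim. \hfill$\square$

\section{The Price of Running Minima and Staircases}\label{sec:price}
CaST makes two choices.
It compresses the scores to their running minimum, and it compares the result with nondecreasing thresholds.
We now price each choice separately.
Throughout this section the score is exact and $0<\eps<1$.
For a competitor with $R(\tau)\le\eps$ and any $b>0$, Lemma~\ref{lem:score} and Markov's inequality give
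\begin{equation}\label{eq:exact}
R(T)\le\eps+D(T),\qquad\Prob(\tau\le j,\ s_j>b)\le\eps/b
\end{equation}
for every score rule $T$ and every $j<J-1$.

\subsection{The running minimum}
A running minimum cannot record that the score has risen again.
The following theorem shows that this omission costs a polynomial factor.
For $2\le\alpha\le1/(2\eps)$, no use of this interface improves on one threshold and one cap by more than a constant in the worst case.

\begin{theorem}[Running minimum]\label{thm:min}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\alpha>1$ and $R(\tau)\le\eps$. Some rule $T$ with one threshold on the running minimum and one cap has $G_j(T)\le\alpha G_j(\tau)$ for all $j$ and $R(T)\le\eps+2\sqrt{\eps/(\alpha-1)}$.
\item[(b)] Let $1\le\alpha\le1/(2\eps)$. On some workload with three checkpoints, every rule that reads only running minima and costs at most $\alpha\,\OPT(\eps)$ has risk above $\sqrt{\eps/(8\alpha)}$.
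\end{enumerate}
\end{theorem}

\noindent\emph{Proof.}
For (a), let $b=\sqrt{\eps/(\alpha-1)}$, and let $j^\star$ be the first checkpoint with $(\alpha-1)G_{j^\star}(\tau)<\eps/b$.
Stop at the first score that is at most $b$, and at $j^\star$ at the latest.
For $j<j^\star$, \eqref{eq:exact} gives $G_j(T)\le G_j(\tau)+\eps/b\le\alpha G_j(\tau)$, and $G_j(T)=0$ afterwards.
Finally $D(T)\le b+G_{j^\star}(\tau)\le2b$.

For (b), let $b=\sqrt{\eps/(2\alpha)}$ and $a=\eps/b\le1$.
The costs are $0,0,1$, with $Y_0=Y_1$ and $Y_2=0$.
Checkpoint $0$ reveals nothing.
At checkpoint $1$ the score is $b$ with probability $a$, it is $1$ with probability $(1-a)b$, and it is $0$ otherwise.
Hence $s_0=b$.
The rule that continues past checkpoint $1$ exactly when $s_1=1$ has risk $ab=\eps$ and cost below $b$.
The first two groups have the same running minima, so a rule that reads only these continues both with the same probability $y$.
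Its cost is at least $ya$, which forces $y<\alpha b/a=1/2$.
Its risk is $(1-y)b>b/2$. \hfill$\square$

\smallskip
For $\eps\le1/8$, take $\alpha=1/(8\eps)$, and let the flag of~\cite{zhang2026cast} for a full answer be constant.
The class optimum of CaST then exceeds the true optimum at the same risk by a factor of more than $1/(8\eps)$.

\subsection{Staircases on the current score}
A \emph{current-score staircase} has thresholds $b_0\le\dots\le b_{J-2}$.
It stops at the first $j$ with $s_j\le b_j$, or at $J-1$ if there is none.
We allow mixtures, tuned with full knowledge of the workload.
Such a rule can never lower a threshold it has raised, and the next theorem gives the exact order and constant of the resulting loss.
Let
\[
\Lambda(\eps)=\min_{a\ge1}\,(1+\ln a)\Big(1+\frac{\ln(e/\eps)}{a}\Big).
\]
Taking $a=\ln(1/\eps)\ln\ln(1/\eps)$ shows that $\Lambda(\eps)\le(1+o(1))\ln\ln(1/\eps)$ as $\eps\to0$.

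\begin{theorem}[Iterated-logarithm law]\label{thm:stair}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\alpha,\beta>1$ with $(\alpha-1)(\beta-1)\ge\Lambda(\eps)$, and let $R(\tau)\le\eps$. Some mixture $T$ of current-score staircases has $G_j(T)\le\alpha G_j(\tau)$ for all $j$ and $R(T)\le\beta\eps$.
\item[(b)] Fix $\eta\in(0,1)$ and let $\eps$ be small enough. Suppose that $\alpha,\beta\ge1+\eta$ and $(\alpha-1)(\beta-1)\le(1-\eta)\ln\ln(1/\eps)$. On some workload, a rule $\tau$ that reads only $j$ and $s_j$ has risk $\eps$, while every mixture of current-score staircases with risk at most $\beta\eps$ costs more than $\alpha C(\tau)$.
\end{enumerate}
\end{theorem}

\noindent\emph{Proof of (a).}
If $\tau=0$ almost surely, take $b_j\equiv1$.
Otherwise let $a$ attain $\Lambda(\eps)$.
Take any positive weights $w_j$, put $t_j=\sum_{i<j}w_i$, and scale the weights so that
\[
(\alpha-1)\,\E t_\tau=\eps\big(1+\ln(e/\eps)/a\big).
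\]
Draw an independent Poisson process of points $(t,y)\in(0,\infty)^2$ with intensity $dt\,dy/y^2$.
Let $b_j$ be the supremum of $\min(y,at)$ over the points with $t<t_{j+1}$.
This defines a random staircase $T$.

\emph{Risk.}
For $j\ge1$ we have $b_{j-1}\le at_j$ and $\Prob(b_{j-1}>y)\le t_j/y$, so $\E b_{j-1}\le(1+\ln a)t_j$.
If $T<\tau$, then $s_T\le b_{\tau-1}$.
By independence, $D(T)\le(1+\ln a)\E t_\tau\le(\beta-1)\eps$, and so $R(T)\le\beta\eps$.

\emph{Delay.}
Put $s(t)=s_j$ on $[t_j,t_{j+1})$, and call $t<t_{J-1}$ \emph{open} if $s(t)\le at$.
A point $(t,y)$ is a \emph{hit} if $t$ is open and $y\ge s(t)$.
A hit in $[t_j,t_{j+1})$ forces $T\le j$, so $t_T$ is at most the infimum $\sigma$ of the hit times.
Given the scores, hits arrive at rate $1/s(t)$ at open times.
Thus $\nu_j=\Prob(t_j\le\sigma<t_{j+1}\mid\text{scores})$ depends only on $s_0,\dots,s_j$, and
\[
s_j\nu_j=\int_{t_j}^{t_{j+1}}\Prob(\sigma>t\mid\text{scores})\,\one\{t\text{ open}\}\,dt ,
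\]
with both sides zero if $s_j=0$.
By Lemma~\ref{lem:score}(a), the open times in $[t_\tau,t_T)$ have expected length at most $\eps$.
All times from $1/a$ on are open.
By~\eqref{eq:exact}, the other times in $[t_\tau,t_T)$ have expected length at most
\[
\int_0^{1/a}\min\Big\{1,\frac{\eps}{at}\Big\}\,dt=\frac{\eps\ln(e/\eps)}{a}.
\]
Hence $\E t_T\le\alpha\E t_\tau$, that is, $w\cdot G(T)\le\alpha\,w\cdot G(\tau)$.

\emph{All checkpoints at once.}
The profiles of the mixtures with risk at most $\beta\eps$ form a polytope $\mathcal P$, since only finitely many staircases behave differently.
Suppose that no point of $\mathcal P$ is at most $\alpha G(\tau)$ in every coordinate.
Strict separation then gives $w\ge0$ with $\min_{G\in\mathcal P}w\cdot G>\alpha\,w\cdot G(\tau)$.
This persists when $w$ is perturbed to be positive and then rescaled, which contradicts the construction. \hfill$\square$

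\medskip
The lower bound mixes two kinds of queries over many time scales.
On a \emph{ramp} the score falls quickly through a range of values, which punishes high thresholds.
On a \emph{drift} the score rises by random amounts, which punishes low thresholds wherever they are placed.

\smallskip
\noindent\emph{Proof of (b).}
Let $Q=\ln(1/\eps)$, and set
\begin{gather*}
n=\lfloor Q/\ln^4Q\rfloor,\quad \ell=\lceil\ln n\rceil,\quad K=n\ell^2,\quad N=n^2,\\
r=2N,\qquad u=\frac{(\beta-1)\eps}{1-1/r},\qquad u_i=ur^i .
\end{gather*}
Terms $o(1)$ refer to $\eps\to0$ and are uniform in $\alpha$ and $\beta$.
Since $\beta-1\le(\ln Q)/\eta$ and $K\ln r=O(Q/\ln Q)$, we have $u_KN<1$ for small $\eps$.
Let $z=1-1/n$, and let $g\ge1$ be geometric with $\Prob(g>k)=z^k$.

\emph{The workload.}
The checkpoints form blocks $1,\dots,K+1$, each of $N+1$ checkpoints.
All checkpoints of block $i$ cost $t_i$, where $t_1=0$ and $t_{i+1}=t_i+r^i$.
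Thus $r^i\le t_{i+1}\le r^i/(1-1/r)$.
Each query has an observed type and a hidden uniform variable $U\in[0,1)$.
For each $i\le K$ there are two types.

Ramp $i$ has probability $1/(Kt_{i+1})$.
Its score is $1$ through block $i$.
It takes the values $u_iN,u_i(N-1),\dots,u_i,0$ along block $i+1$ and then stays $0$.
We set $Y_j=\one\{U<s_j\}$, so this score is exact.

Drift $i$ has probability $\eps/(Ku_i)$.
If $U<u_i$, the query is hopeless and never completes.
Otherwise it completes at the first checkpoint of block $i$.
Draw independent copies $y_i,\dots,y_K$ of $\min(g,N)$.
The query is \emph{alive} in block $l\in[i,K]$ if $U<u_i/(u_ly_l)$.
These bounds decrease in $l$ and lie in $(u_i,1]$.
The start of block $l$ reveals $y_l$ and whether the query is alive, and nothing else is revealed.
The exact score is therefore $1$ before block $i$.
In block $l$ it is $u_ly_l$ if the query is alive and $0$ otherwise.

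These types have total probability at most $1/r+1/(\eta r)<1$.
All other queries are complete from the start and have score $0$.

\emph{The competitor.}
Let $\tau$ stop when the score is $0$ or, in a block $i\le K$, lies in $[u_i,u_iN]$.
It stops drift $i$ at the start of block $i$.
It runs every ramp to score $0$, because $u_iN<u_{i+1}$.
So $R(\tau)=\eps$ and
\begin{equation}\label{eq:ctau}
C(\tau)=1+\sum_{i\le K}\frac{\eps t_i}{Ku_i}\le1+\frac1{\eta r}.
\end{equation}

\emph{The risk of a staircase.}
Let $M_i$ count the $k\in\{1,\dots,N\}$ for which $u_ik$ is at most the last threshold of block $i$.
Thresholds do not decrease, so the staircase stops ramp $i$ at a score of at least $u_iM_i$.
Hopeless queries always fail, so its risk is at least
\[
\eps+\sum_{i\le K}\frac{u_iM_i}{Kt_{i+1}}\ \ge\ \eps+\frac{(\beta-1)\eps}{K}\sum_{i\le K}M_i .
\]
A mixture with risk at most $\beta\eps$ thus satisfies
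\begin{equation}\label{eq:budget}
\textstyle\sum_{i\le K}\E M_i\le K .
\end{equation}

\emph{The cost of a staircase.}
If $M_i<N$, all thresholds through block $i$ are below one, so ramp $i$ reaches block $i+1$ and contributes $1/K$ to the cost.
By~\eqref{eq:budget}, the ramps contribute at least $1-1/N$ to the cost of the mixture.

Drift $i$ pays the increment $r^l$ if it is alive in block $l$ and $y_k>M_k$ for all $i\le k\le l$.
This condition implies $M_i<N$, so the query is not stopped before block $i$ either.
The contribution to the cost is at least $\eps A_{il}/(uK)$, where
\[
A_{il}=\E_y\Big[\frac1{y_l}\prod_{k=i}^l\one\{y_k>M_k\}\Big].
\]
Let $S=M_i+\dots+M_l$ and $\psi(x)=\E[1/(x+g)]$.
If $M_i,\dots,M_l$ are all below $N$, the lack of memory of $g$ gives $A_{il}\ge z^S\psi(M_l)$.
Otherwise $z^S\psi(M_l)\le z^N\le e^{-n}$.
In both cases
\[
A_{il}\ge z^S\psi(M_l)-e^{-n}.
\]

The function $z^S\psi(x)=\E\exp(S\ln z-\ln(x+g))$ is jointly convex and decreases in both arguments.
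Put $\mu=1/(1-1/\ell)$.
For each length $k\le n\ell$ there are at least $K/\mu$ windows $[i,l]$ of that length.
Averaged over these windows and over the mixture, $M_l$ is at most $\mu$ and $S$ is at most $k\mu$, by~\eqref{eq:budget}.
Dropping the longer windows and applying Jensen's inequality gives
\[
\frac1K\sum_{i\le l}\E A_{il}\ \ge\ \frac{\psi(\mu)}{\mu}\sum_{k=1}^{n\ell}z^{k\mu}-n\ell e^{-n}.
\]
The geometric sum is at least $z^\mu(1-e^{-\ell})n/\mu=(1-o(1))n$.
Since $\mu\le2$,
\[
\psi(\mu)\ge\sum_{k=1}^n\frac{1-(k-1)/n}{n(k+2)}\ge\frac{\ln n-3}{n}.
\]
Also $\ln n=(1-o(1))\ln Q$ and $\eps/u=(1-o(1))/(\beta-1)$.
With $\kappa=(\ln Q)/(\beta-1)$, the mixture therefore costs at least $1-o(1)+(1-o(1))\kappa$.
By~\eqref{eq:ctau} and the hypothesis, $\alpha C(\tau)\le(1+o(1))(1+(1-\eta)\kappa)$.
Since $\kappa\ge\eta$, the first quantity is larger for small $\eps$. \hfill$\square$

\medskip
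The loss in Theorem~\ref{thm:stair} grows very slowly, but only because some extra cost is allowed.
At equal cost, the staircase shape falls polynomially short of the risk $\eps\ln(e/\eps)$ of Theorem~\ref{thm:main}(c).

\begin{proposition}[Equal cost]
On some workload with three checkpoints, every mixture of current-score staircases with cost at most $\OPT(\eps)$ has risk at least $\sqrt\eps$.
\end{proposition}

\noindent\emph{Proof.}
Let $a=\sqrt\eps$ and let the costs be $0,1,1$.
The scores are $a,a,a$ with probability $a$ and $1,a,0$ otherwise, with $Y_j=\one\{U<s_j\}$ for a hidden uniform $U$.
Stopping the first type at once and the second at the end has risk $\eps$ and cost $1-a$.
A staircase with $b_0<a$, with $a\le b_0<1$ or with $b_0\ge1$ costs $1$, $1-a$ or $0$.
Its risk is at least $\eps$, $\eps+(1-a)a$ or $\eps+1-a$, respectively.
So every mixture has $R\ge\eps+(1-a)(1-C)$, and $C\le1-a$ gives $R\ge a$. \hfill$\square$

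\section{Conclusion}
An accurate prediction of failure is enough to compete with every stopping rule, provided the predictions are accumulated in the right way.
The harmonic sum attains the trade-off $\beta=\alpha\ln(\alpha/(\alpha-1))$ over the whole latency distribution.
In the worst case, neither a learner nor a certificate based on logs can improve on it.
Staircases on the current score lose a sharp doubly logarithmic factor, and the running minimum loses a polynomial one.
Because the harmonic sum is monotone, it fits the existing pipeline of CaST.
The certificate covers each competitor at its adjusted risk, and the defect of a score against all rules cannot in general be verified from logs alone~\cite{wu2026}.
We have run no experiments, so the size of that defect and the saving on real indexes remain to be measured.

\end{document}
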